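# The distribution of the Lipschitz constant in vector-valued Chebyshev approximation on a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an $n$-dimensional Haar subspace of $C(X,R^k)$, where $X$ is finite and $k\ge 2$. The best approximation operator is known to have a finite Lipschitz constant $\lambda(f)$ at each function $f$. We show that the functions in the unit ball with $\lambda(f)>t$ have measure $O(t^{-3})$. If $X$ has at least $n+1$ points, this measure is asymptotic to a positive multiple of $t^{-3}$, whatever $n$, $k$ and $G$ may be. Under the same assumption the operator belongs to $W^{1,p}_{\rm loc}$ exactly when $p<3$, and we find the order of every moment of its local modulus of continuity.

*Keywords:* Vector-valued Chebyshev approximation; Haar subspace; Lipschitz constant; Sobolev regularity

## 1. Introduction

Throughout, $X$ is a set of $N<\infty$ points and $k\ge2$. The space $C(X,R^k)$ carries the norm $\|f\|=\max_{x\in X}|f(x)|$, where $|\cdot|$ is the Euclidean norm. Fix a Haar subspace $G$ of dimension $n\geq 1$, and let $Bf$ be the unique best approximation to $f$ from $G$. Complex Chebyshev approximation is included in the case $k=2$. The Lipschitz constant and the modulus of continuity of $B$ at $f$ are

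$$\lambda(f):=\sup_{h\ne f}\frac{\|Bh-Bf\|}{\|h-f\|},\qquad \omega(f,\delta):=\max_{\|h-f\|\le\delta}\|Bh-Bf\| .$$

Bartelt and Li [1] showed that $B$ satisfies a Hölder condition of order $\frac12$. Bartelt and Swetits [2] found a dense set of functions at which $\lambda(f)$ is finite and the Gateaux derivative $D_fB$ exists. They conjectured that $\lambda(f)$ is always finite, and proved this in [3].

These results leave open the size of $\lambda(f)$. For real-valued functions on a finite set, Cline [8] proved that $\lambda$ is bounded. This fails already for the constants in $C(X,R^2)$. There $Bf$ is the center of the smallest disc containing $f(X)$, and Bereg, Bhattacharya, Kirkpatrick and Segal [4] showed that this center can move arbitrarily faster than the points. So it is natural to ask how often the operator is this sensitive.

**Question 1.** *If $f$ is chosen at random, how likely is it that $\lambda(f)>t$?*

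Let Prob be normalized Lebesgue measure on $\{\|f\|\le1\}$, so that the values $f(x)$ are independent and uniform in the unit ball of $R^k$. In Theorem 11 we prove that $\operatorname{Prob}\{\lambda(f)>t\}=O(t^{-3})$ for every Haar subspace. Theorem 13 and Corollary 14 show that, if $N\ge n+1$, then

$$\operatorname{Prob}\{\lambda(f)>t\}\sim \kappa\,t^{-3}\quad (t\to\infty),\qquad 0<\kappa<\infty. \tag{1}$$

The constant $\kappa$ may depend on $X$, $k$ and $G$, but the exponent does not. For $N\geq n+1$ we deduce that $B\in W^{1,p}_{\rm loc}$ if and only if $p<3$. Corollary 15 then links the order $1$ of [2,3] with the order $\frac12$ of [1]: the $L^p$ mean of $\omega(f,\delta)$ has exact order $\delta$ for $p<3$ and $\delta^{1/2+3/(2p)}$ for $p>3$. Remark 16 shows that (1) can fail when $N=n$.

We know of no earlier estimate for the distribution of $\lambda$. The closest work concerns condition numbers in numerical analysis [6,7]. These are reciprocal distances to a set of ill-posed inputs, so their tails are volumes of tubes. We borrow that point of view, but $\lambda$ is finite everywhere and is not such a reciprocal distance. Two scales are involved instead. The Haar condition confines the functions with $\lambda(f)>t$ to a union of balls of radius about $t^{-1}$ and total volume $O(t^{-2})$. Convexity of $\operatorname{dist}(\cdot,G)^2$ then shows that they occupy a fraction $O(t^{-1})$ of each ball.

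## 2. Definitions and preliminaries

The letters $c,C$, with or without subscripts, denote positive constants depending only on $X$, $k$ and $G$. Those without subscripts may change from line to line. The inner product $(f,h):=\sum_x\langle f(x),h(x)\rangle$ identifies $C(X,R^k)$ with $R^d$, where $d=kN$. We fix an orthonormal basis $g_1,\dots,g_n$ of $G$ and identify each $g\in G$ with its coordinate column. Put

$$r_f:=f-Bf,\qquad \rho(f):=\|r_f\|,\qquad u_f:=r_f/\rho(f)\quad(f\notin G),$$

and let $E(r):=\{x:|r(x)|=\|r\|\}$.

The graph of $B$ is semialgebraic. Hence the sets defined below in terms of $B$ are semialgebraic, and $B$ is continuously differentiable outside a closed null set (see [5]). Where the derivative exists, its operator norm satisfies $\|D_fB\|\le\lambda(f)$.

**Definition 2** (Zukhovitskii and Stechkin [13]). Let $m$ be the integer with $mk<n\le(m+1)k$. The subspace $G$ is *Haar* if no nonzero element of $G$ vanishes at more than $m$ points, and arbitrary values at any $m$ points can be interpolated from $G$.

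For a set $J\subseteq X$ of $q$ points and a function $u:J\to R^k$, let $M_J(u)$ be the $n\times q$ matrix with entries $\langle g_j(x),u(x)\rangle$. It is linear in $u$, and

$$g^TM_J(u)\mu=\sum_{x\in J}\mu(x)\langle g(x),u(x)\rangle,\qquad g\in G,\ \mu\in R^J. \tag{2}$$

We write $\mu g$ for the pointwise product on $J$. Let $\Sigma_J$ be the set of $u$ with $|u(x)|=1$ for all $x\in J$. It is a compact manifold of dimension $q(k-1)$.

**Definition 3.** Let $f\notin G$. A set $J\subseteq E(r_f)$ is a *reference* for $f$ if the kernel of $M_J(u_f)$ is spanned by one vector $\alpha$ with positive entries. We normalize $\sum\alpha(x)=1$ and call $\alpha$ the *weights* of the reference. Necessarily $q\le n+1$.

**Theorem 4** (Deutsch [10]; see [2, Theorems 8 and 9 and Proposition 11]). *Every $f\notin G$ has a reference. Conversely, if $f\notin G$, $g\in G$, $J\subseteq E(f-g)$, and the kernel of $M_J(f-g)$ contains a positive vector, then $g=Bf$.*

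Apart from uniqueness, the Haar condition is used only through the next lemma. The second part has the form of Hopf's lemma on complex bilinear maps without zero divisors. Here the required eigenvalue comes from symmetry.

**Lemma 5.** *Suppose that $u:J\to R^k$ has no zeros.*

(i) *If $0\neq\mu\in\ker M_J(u)$ and $0\ne g\in G$, then $\mu g\ne0$.*

(ii) *If $\mu,\nu\in\ker M_J(u)$ are independent and $T\subseteq G$ is a subspace of dimension $\ell\ge1$, then $\dim(\mu T+\nu T)\ge\ell+1$.*

**Proof.** (i) If the support of $\mu$ had at most $m$ points, some element of $G$ would agree with $\mu u$ there, and (2) would give $\sum\mu(x)^2|u(x)|^2=0$. So the support has more than $m$ points, and $g$ cannot vanish on all of it.

(ii) By (i), $\dim\mu T=\ell$. If the assertion fails, then $\nu T\subseteq\mu T$, so there is a linear map $L:T\to T$ with $\nu g=\mu Lg$. Since

$$(\mu Lg,\mu g')=(\nu g,\mu g')=(\mu g,\nu g')=(\mu g,\mu Lg'),$$

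$L$ is self-adjoint for the inner product $(\mu g,\mu g')$ on $T$. It therefore has a real eigenvalue $a$ with an eigenvector $g$. Then $(\nu-a\mu)g=0$, contrary to (i). □

By Lemma 5(i) and compactness there is a $\gamma>0$ such that

$$\sum_{x\in J}\alpha(x)|g(x)|^2\ge\gamma\|g\|^2,\qquad g\in G, \tag{3}$$

whenever $J\subseteq X$, $u\in\Sigma_J$, and $\alpha$ is a probability vector in $\ker M_J(u)$. This gives a form of the strong unicity of order 2 of [1]. We state it for the convex function $V:=\rho^2$.

**Lemma 6.** *Let $f\notin G$ have a reference $J$ with weights $\alpha$. Let $\sigma_f:=2\alpha r_f$ on $J$ and $\sigma_f:=0$ elsewhere. Then $\sigma_f$ is a subgradient of $V$ at $f$, and for every $h$,*

$$V(h)-V(f)-(\sigma_f,h-f)\ge\frac\gamma2\|Bh-Bf\|^2-\|h-f\|^2. \tag{4}$$

**Proof.** Since $\sigma_f$ is orthogonal to $G$,

$$V(h)\ge\sum_J\alpha|r_h|^2=V(f)+(\sigma_f,h-f)+\sum_J\alpha|r_h-r_f|^2 .$$

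The last sum is nonnegative, which proves the first assertion. For the second, use (3) and the pointwise inequality $|r_h-r_f|^2\ge\frac12|Bh-Bf|^2-|h-f|^2$. □

With $\delta=\|h-f\|$, the left side of (4) is at most $4\rho(f)\delta+\delta^2$. Also $\lambda(f)\le2$ for $f\in G$. We recover the continuity of $B$ and the Hölder estimate

$$\|Bh-Bf\|^2\le C(\delta+\delta^2),\qquad \|f\|\le1. \tag{5}$$

The following estimate is a standard consequence of the Hardy–Littlewood maximal inequality. We include the proof because the dependence on the radius matters.

**Lemma 7.** *Let $F$ be convex on $R^d$ and Lipschitz with constant $L$ on the ball $|y-a|\le4b$. Let $Y$ be the set of $y$ with $|y-a|\le b$ for which there are a subgradient $\sigma$ of $F$ at $y$ and a point $z$ such that*

$$0<|z-y|\le b,\qquad F(z)-F(y)-\langle\sigma,z-y\rangle\ge\tau|z-y|^2 ,$$

*where $\tau>0$. Then $Y$ has outer measure at most $CLb^{d-1}/\tau$.*

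**Proof.** The Laplacian of $F$ is a nonnegative measure. Let $\nu$ be its restriction to $|y-a|\le3b$. Integration by parts against a cutoff function shows that $\nu$ has mass at most $CLb^{d-1}$.

Let $y\in Y$ and $\delta=|z-y|$, and put $H(w)=F(w)-F(y)-\langle\sigma,w-y\rangle$. Then $H\ge0$ and $H(y)=0$. By convexity, $H\ge\tau\delta^2$ on a half-space whose boundary passes through $z$. This half-space contains at least a fixed fraction of the sphere $|w-y|=2\delta$, so the mean of $H$ over that sphere is at least $c\tau\delta^2$. By Green's formula, the mean is a constant multiple of

$$\int_0^{2\delta}s^{1-d}\,\nu\{w:|w-y|<s\}\,ds .$$

This is at most $C\delta^2\nu^*(y)$, where $\nu^*$ is the maximal function of $\nu$. Thus $Y\subseteq\{\nu^*\ge c\tau\}$, and the maximal inequality completes the proof. □

We also need some identities for Schur complements. Let $2\le q\le n+1$, and put

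$$r=q-2,\qquad \ell=n-q+2.$$

Suppose that an $n\times q$ matrix $A$, after reordering rows and columns, has blocks $A_{ij}$ with $A_{11}$ invertible of order $r$. If $r=0$, take $A_{22}=A$ and $\det A_{11}=1$. Define

$$S=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad U=\begin{pmatrix}-A_{11}^{-1}A_{12}\\ I_2\end{pmatrix},\qquad W^T=\begin{pmatrix}-A_{21}A_{11}^{-1}& I_\ell\end{pmatrix}. \tag{6}$$

Then $S$ is an $\ell\times2$ matrix, and direct calculation gives

$$AU=\begin{pmatrix}0\\ S\end{pmatrix},\qquad W^TA=\begin{pmatrix}0&S\end{pmatrix},\qquad dS=W^T(dA)\,U . \tag{7}$$

Moreover, $\operatorname{rank}A=r+\operatorname{rank}S$, and each entry of $(\det A_{11})S$ is, up to sign, a minor of $A$ of order $r+1$.

## 3. Main results

The exponent can be seen in the simplest case.

**Example 8.** Let $G$ be the constants in $C(X,R^2)$, let $N=3$, and let $f(X)$ be the vertices of an acute triangle. Then $Bf$ is the circumcenter. Differentiating $|f(x)-Bf|=\rho(f)$ in the direction $\varphi$ gives

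$$\langle u_f(x),D_fB(\varphi)\rangle+\dot\rho=\langle u_f(x),\varphi(x)\rangle,\qquad x\in X.$$

So $\|D_fB\|$ is $2\rho(f)$ divided by the shortest altitude. When $\rho(f)$ is of order 1, a large value $t$ of this norm requires two vertices within $O(t^{-1})$ of each other. For the triangle to be acute, their distances from the third vertex must then agree to within $O(t^{-2})$. The product of these two tolerances is $t^{-3}$.

In general a singular value takes the place of the altitude. For a set $J$ of $q$ points, $2\le q\le n+1$, let $s_J(u)$ be the $(q-1)$st largest singular value of $M_J(u)$. Define

$$\mathcal D_\varepsilon:=\{f\notin G:\ f\text{ has a reference }J\text{ with }q\ge2\text{ and }s_J(u_f)\le\varepsilon\}.$$

**Proposition 9.** *If $0<\varepsilon\le1$ and the segment from $f$ to $h$ does not meet $\mathcal D_\varepsilon$, then*

$$\|Bh-Bf\|\le C_1\varepsilon^{-1}\|h-f\|.$$

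**Proof.** Suppose first that $f$ and $h$ have a common reference $J$, with weights $\alpha$ and $\alpha'$. Put $\eta=\|Bh-Bf\|$ and $\delta=\|h-f\|$, so that $\|r_h-r_f\|\le\eta+\delta$. Add (4) to the same inequality with $f$ and $h$ exchanged. This gives

$$\gamma\eta^2\le2\delta^2+(\sigma_h-\sigma_f,h-f),\qquad \sigma_h-\sigma_f=2\alpha'(r_h-r_f)+2(\alpha'-\alpha)r_f . \tag{8}$$

We claim that

$$\rho(f)\,|\alpha'-\alpha|\le C\varepsilon^{-1}(\eta+\delta). \tag{9}$$

If $q=1$, then $\alpha'=\alpha$. Let $q\geq2$. From $M_J(r_f)\alpha=M_J(r_h)\alpha'=0$ we obtain

$$\rho(f)\,M_J(u_f)(\alpha'-\alpha)=-M_J(r_h-r_f)\alpha' .$$

The vector $\alpha'-\alpha$ is orthogonal to $(1,\dots,1)$, while the angle between $\alpha$ and $(1,\dots,1)$ has cosine at least $q^{-1/2}$. Hence $\alpha'-\alpha$ is at distance at least $q^{-1/2}|\alpha'-\alpha|$ from the line $\ker M_J(u_f)$. Since $s_J(u_f)>\varepsilon$, (9) follows. Now (8) gives $\gamma\eta^2\le2\delta^2+C\varepsilon^{-1}(\eta+\delta)\delta$, and so $\eta\le C\varepsilon^{-1}\delta$.

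In general, the functions having a given reference form a semialgebraic set. So the segment splits into finitely many intervals, and the interior of each either lies in $G$ or consists of functions with a common reference. On $G$ the operator is the identity. Add the estimates for these intervals, using continuity at their endpoints. □

The next proposition is the main step. Near a matrix of low rank no fixed Schur complement is well behaved, so we let the block $A_{11}$ vary with $u$. It is chosen by the maximal volume principle of Goreinov and Tyrtyshnikov [12]. Bezout's theorem then makes bounds on second derivatives unnecessary.

**Proposition 10.** *Let $J$ have $q$ points, $2\le q\le n+1$, and let $0<\varepsilon\le1$. The set $\{u\in\Sigma_J:s_J(u)\le\varepsilon\}$ can be covered by at most*

$$C\varepsilon^{(n-q+3)-q(k-1)}=C\varepsilon^{\,n+3-qk}$$

*balls of radius $\varepsilon$.*

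**Proof.** Write $M=M_J$, $r=q-2$ and $\ell=n-q+2$. Let

$$\Omega=\{u:\tfrac12\le|u(x)|\le2\text{ for }x\in J\}\subset R^{qk}.$$

We first prove that

$$\operatorname{vol}\{u\in\Omega:s_J(u)\le\varepsilon\}\le C\varepsilon^{\ell+1},\qquad \varepsilon>0. \tag{10}$$

It suffices to consider small $\varepsilon$.

*Step 1: a uniform rank bound.* Consider the triples $(u,U,W)$ in which $u\in\Omega$, and $U$ and $W$ are $q\times2$ and $n\times\ell$ matrices with entries in $[-1,1]$ and smallest singular value at least 1. These triples form a compact set. By (2), the components of the linear map

$$v\mapsto W^TM(v)U \tag{11}$$

are the functionals $v\mapsto(v,\mu g)$, where $\mu$ is a column of $U$ and $g$ is a column of $W$. If $M(u)U=0$, Lemma 5(ii) shows that (11) has rank at least $\ell+1$. By compactness there is a $c_0>0$ such that, whenever $\|M(u)U\|<c_0$, the matrix of (11) has a minor of order $\ell+1$ and modulus at least $c_0$.

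*Step 2: choice of the block.* Fix an $n\times q$ matrix $A_0$ of rank $r$ and operator norm at most 1, and put $A(u)=M(u)+\varepsilon A_0$. Some minor of $A(u)$ of order $r$ is a polynomial that is nonzero at $u=0$. So $\operatorname{rank}A(u)\ge r$ for almost every $u$.

Take such a $u\in\Omega$ with $s_J(u)\le\varepsilon$. Let $A_{11}$ be an $r\times r$ submatrix of $A(u)$ whose determinant has the largest modulus, and form $S,U,W$ as in (6). By Cramer's rule the entries of $U$ and $W$ lie in $[-1,1]$. Both matrices contain identity blocks, so $(u,U,W)$ is one of the triples of Step 1.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $A(u)$. Then $s_{r+1}\le2\varepsilon$. Every minor of order $r+1$ has modulus at most $s_1\cdots s_{r+1}$, and the Cauchy–Binet formula gives $|\det A_{11}|\ge c\,s_1\cdots s_r$. Therefore $\|S\|\le C\varepsilon$.

By (7), $\|M(u)U\|\le C\varepsilon<c_0$. Also by (7), if the position of the block is held fixed, the derivative of $S$ with respect to $u$ is the map (11). Hence there are $\ell+1$ entries of $S$ and $\ell+1$ coordinates of $u$ whose Jacobian determinant has modulus at least $c_0$.

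*Step 3: the volume.* There are finitely many choices for the position of the block, the entries and the coordinates. Fix one choice, and fix the values of the other coordinates of $u$. The chosen entries define a rational map $\Phi$ from the open set $\{\det A_{11}\ne0\}\subseteq R^{\ell+1}$ to $R^{\ell+1}$. By Fubini's theorem it is enough to estimate the volume of

$$Y=\{|\Phi|\le C\varepsilon,\ |\det D\Phi|\ge c_0\}.$$

After multiplication by $\det A_{11}$, the equation $\Phi=y$ becomes a system of $\ell+1$ polynomial equations of degree at most $r+1$. Its solutions in $Y$ are nondegenerate, so by Bezout's theorem [5] there are at most $(r+1)^{\ell+1}$ of them. The area formula now gives

$$c_0\operatorname{vol}Y\le\int_Y|\det D\Phi|\le(r+1)^{\ell+1}\operatorname{vol}\{y:|y|\le C\varepsilon\}.$$

This proves (10).

*Step 4: the covering.* Let $u_1,\dots,u_P$ be a maximal $\varepsilon$-separated subset of $\{u\in\Sigma_J:s_J(u)\le\varepsilon\}$ in the maximum norm. The sets

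$$\Big\{v:\ 1\le|v(x)|\le2\ \text{ and }\ \Big|\frac{v(x)}{|v(x)|}-u_i(x)\Big|<\frac\varepsilon2\ \text{ for }x\in J\Big\}$$

are disjoint subsets of $\Omega$, each of volume at least $c\varepsilon^{q(k-1)}$. On each of them $s_J\le C\varepsilon$, because rescaling $v(x)$ only rescales a column of $M(v)$. By (10), $P\le C\varepsilon^{\ell+1-q(k-1)}$. □

**Theorem 11.** *Let $X$ be finite, $k\ge2$, and $G$ a Haar subspace of $C(X,R^k)$. Then*

$$\operatorname{Prob}\{\lambda(f)>t\}\le Ct^{-3},\qquad t\ge1.$$

**Proof.** We may assume that $t$ is large. Put $\varepsilon=C_1/t$, with $C_1$ as in Proposition 9.

A function in $\mathcal D_\varepsilon$ of norm at most 2 has the form $g+\rho u$. Here $g\in G$, $\|g\|\le4$, $0<\rho\le2$ and $\|u\|=1$, and for some $J$ the restriction of $u$ to $J$ lies in the set of Proposition 10. Approximate $g$, $\rho$, $u|_J$ and $u|_{X\setminus J}$ separately to within $\varepsilon$. It follows that these functions can be covered by at most

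$$C\sum_J\varepsilon^{-n}\,\varepsilon^{-1}\,\varepsilon^{\,n+3-qk}\,\varepsilon^{-(N-q)k}\le C\varepsilon^{2-d} \tag{12}$$

balls of radius $C\varepsilon$, with centers in a fixed bounded set.

Now let $\|f\|\le1$ and $\lambda(f)>t$. Then $f\notin G$. Choose $h$ with $\|Bh-Bf\|>t\delta$, where $\delta=\|h-f\|>0$. By (5), $\delta\le Ct^{-2}\le\varepsilon$. By Proposition 9, the segment from $f$ to $h$ meets $\mathcal D_\varepsilon$. So if the balls in (12) are enlarged to Euclidean balls of a suitable radius $b=C\varepsilon$, then $f$ lies in one of them, and the Euclidean distance from $f$ to $h$ is at most $b$.

Furthermore, (4) gives

$$V(h)-V(f)-(\sigma_f,h-f)\ge\Big(\frac\gamma2t^2-1\Big)\delta^2\ge c\,t^2\,(h-f,h-f).$$

The function $V$ is Lipschitz on bounded sets. By Lemma 7, the functions $f$ in question have volume at most $C\varepsilon^{d-1}t^{-2}$ in each ball. Their total volume is therefore at most

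$$C\varepsilon^{2-d}\,\varepsilon^{d-1}\,t^{-2}\le Ct^{-3}.\qquad\square$$

For the lower bound we show that every Haar subspace has an analogue of the thin triangles of Example 8.

**Lemma 12.** *Let $J\subseteq X$ have $n+1$ points. There is a $u^0\in\Sigma_J$ such that $M_J(u^0)$ has rank $n-1$ and its kernel contains a positive vector. If $S(u)\in R^{1\times2}$ is formed from $M_J(u)$ as in (6), using a block that is invertible at $u^0$, then the restriction of $S$ to $\Sigma_J$ is a submersion at $u^0$.*

**Proof.** Write $M=M_J$ and $Z=\{u\in\Sigma_J:\operatorname{rank}M(u)=n-1\}$. We first show that $Z$ is not empty.

Let $u\in\Sigma_J$ maximize the rank of $M(u)$, and suppose that this rank is less than $n$. Choose nonzero $g$ and $\mu$ with $g^TM(u)=0$ and $M(u)\mu=0$. By Lemma 5(i), there is an $x$ with $\mu(x)\ne0$ and $g(x)\ne0$. The column indexed by $x$ is a combination of the other columns, and all columns are orthogonal to $g$. Replacing $u(x)$ by $g(x)/|g(x)|$ therefore increases the rank, a contradiction. So rank $n$ occurs.

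A rank less than $n$ also occurs. Indeed, since $k\ge2$, we can fix $g\ne0$ and take every $u(x)$ orthogonal to $g(x)$. Changing $u$ at one point changes the rank by at most 1. Hence rank $n-1$ occurs.

Near a point $u\in Z$, form $S,U,W$ from an invertible block of order $n-1$. Locally $Z=\{S=0\}$. By (7) and Lemma 5(ii), the derivative $v\mapsto W^TM(v)U$ of $S$ at $u$ has rank 2. It vanishes on the normal directions $v=\theta u$, $\theta\in R^J$, because

$$W^TM(\theta u)=W^TM(u)\operatorname{diag}\theta=0.$$

So the restriction of $S$ to $\Sigma_J$ is a submersion at $u$, and $Z$ is a submanifold of $\Sigma_J$ of codimension 2.

Suppose that $u\in Z$ and that every vector in the two-dimensional kernel of $M(u)$ vanishes at the same point $x$. Then $n\ge2$ and $s_{J\setminus\{x\}}(u)=0$. By Proposition 10 with $q=n$, for each $\varepsilon\leq 1$ all such $u$ can be covered by $C\varepsilon^{3-\dim\Sigma_J}$ balls of radius $\varepsilon$. They cannot fill a submanifold of codimension 2.

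Hence for some $u^0\in Z$ the kernel lies in no coordinate hyperplane, and so it contains a vector with no zero entry. Changing the signs of suitable values $u^0(x)$ preserves the rank and makes this vector positive. □

**Theorem 13.** *Let $X$ be finite, $k\ge2$, and $G$ an $n$-dimensional Haar subspace of $C(X,R^k)$. Suppose that $X$ has at least $n+1$ points. For each $t\ge1$ there is an open subset of the unit ball, of volume at least $ct^{-3}$, on which $B$ is smooth and*

$$\|D_fB\|>t,\qquad \omega(f,\delta)>t\delta\quad\text{for }0<\delta\le ct^{-2}.$$

**Proof.** Fix a set $J$ of $n+1$ points and write $M=M_J$. Take $u^0$ and $S$ from Lemma 12, with the corresponding matrices $U(u)$ and $W(u)$.

*Step 1: the directions of the error.* The kernel of $M(u^0)$ is the range of $U(u^0)$. So $U(u^0)z^0$ is positive for some unit vector $z^0\in R^2$. Let $y^0$ be a unit row vector with $y^0z^0=0$. If $S(u)\neq0$, the kernel of $M(u)$ is spanned by $U(u)z$, where $z\ne0$ and $S(u)z=0$. By continuity there is a $\beta\in(0,\frac14)$ such that this kernel is spanned by a positive vector whenever $\varepsilon>0$ and

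$$\|u-u^0\|<2\beta,\qquad |S(u)-\varepsilon y^0|<2\beta\varepsilon. \tag{13}$$

We take $\beta$ so small that $|\det A_{11}|\ge c$ and $S$ is Lipschitz on $\|u-u^0\|<2\beta$. For small $\varepsilon$ let

$$Q_\varepsilon=\{u\in\Sigma_J:\ \|u-u^0\|<\beta,\ |S(u)-\varepsilon y^0|<\beta\varepsilon\}.$$

Since $S(u^0)=0$ and $S$ is a submersion there, $Q_\varepsilon$ has surface measure at least $c\varepsilon^2$.

For $u\in Q_\varepsilon$, regard the column $W(u)$ as an element of $G$ and put $g_u=W(u)/\|W(u)\|$. One coordinate of $W(u)$ equals 1, so (7) gives

$$\|g_u\|=1,\qquad |\langle g_u(x),u(x)\rangle|\le C\varepsilon,\quad x\in J. \tag{14}$$

*Step 2: the open set.* Consider the functions

$$f=\Psi(g,\rho,u,w):=\begin{cases}g+\rho u&\text{on }J,\\ g+w&\text{on }X\setminus J,\end{cases}$$

where $g\in G$, $\|g\|<\frac14$, $\frac12<\rho<\frac34$, $u\in Q_\varepsilon$ and $|w(x)|<\frac14$. They lie in the unit ball. By Theorem 4, $Bf=g$ and $\rho(f)=\rho$. In particular $\Psi$ is injective.

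At each $x\in J$, split $R^k$ into the line through $u(x)$ and its orthogonal complement. The derivative of $\Psi$ then becomes block triangular, and its determinant has modulus

$$\rho^{(n+1)(k-1)}\,\big|\det\begin{pmatrix}M(u)^T&\mathbf 1\end{pmatrix}\big|,$$

where $\mathbf 1$ is a column of ones. The cofactors of the last column form a vector in $\ker M(u)$, so they all have the same sign. Two of them are, up to sign, the entries of $(\det A_{11})S(u)$. The determinant therefore has modulus at least $c\varepsilon$. Thus $\Psi$ is a diffeomorphism onto an open set of volume at least $c\varepsilon^3$, and $B$ is smooth on this set.

*Step 3: the derivative.* Vary the parameters with

$$\dot g=g_u,\qquad\dot\rho=0,\qquad\rho\dot u=-g_u+\langle g_u,u\rangle u,\qquad\dot w=-g_u.$$

The resulting variation $\varphi$ of $f$ equals $\langle g_u,u\rangle u$ on $J$ and vanishes elsewhere. We have $D_fB(\varphi)=g_u$, and $\|\varphi\|\le C\varepsilon$ by (14). Hence

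$$\|D_fB\|\ge c/\varepsilon. \tag{15}$$

*Step 4: the modulus of continuity.* Let $0<a\le c_1\varepsilon$, with $c_1$ small. On $J$ put $v=\rho u-ag_u$ and $u'(x)=v(x)/|v(x)|$. Then $\|u'-u\|\le Ca$, so $u'$ satisfies (13). Define $h=g+ag_u+\rho u'$ on $J$ and $h=f$ elsewhere. Off $J$ we have $|h-g-ag_u|<\frac14+a<\rho$. Theorem 4 therefore gives $Bh=g+ag_u$, and $\|Bh-Bf\|=a$. On $J$, by (14),

$$|h-f|=\big|\rho-|v|\big|\le\rho^{-1}\big|\rho^2-|v|^2\big|\le C(a\varepsilon+a^2)\le C_2a\varepsilon .$$

Taking $a=\delta/(C_2\varepsilon)$, we obtain

$$\omega(f,\delta)\ge\frac{\delta}{C_2\varepsilon},\qquad0<\delta\le c_1C_2\varepsilon^2. \tag{16}$$

The theorem follows from (15) and (16) with $\varepsilon=c_2/t$ and $c_2$ sufficiently small. □

**Corollary 14.** *Under the assumptions of Theorem 13, both*

$$t^3\operatorname{Prob}\{\lambda(f)>t\}\qquad\text{and}\qquad t^3\operatorname{Prob}\{\|D_fB\|>t\}$$

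*have finite positive limits as $t\to\infty$. For $1\le p\le\infty$, the operator $B$ belongs to $W^{1,p}_{\rm loc}(R^d,G)$ if and only if $p<3$.*

**Proof.** By Theorems 11 and 13, both functions of $t$ lie between two positive constants for $t\geq1$. Up to normalization, each probability is the volume of a semialgebraic family of bounded sets. Comte, Lion and Rolin [9] proved that such a volume is a polynomial in globally subanalytic functions of the parameter and their logarithms. Our two functions are therefore definable in the structure $R_{\rm an,exp}$, which is o-minimal [11]. So they are eventually monotone, and the limits exist.

The function $\lambda$ is homogeneous of degree zero. By Theorem 11 it belongs to $L^p_{\rm loc}$ for $p<3$. It dominates all difference quotients of $B$, so $B\in W^{1,p}_{\rm loc}$ for $1<p<3$, and hence also for $p=1$. The weak derivative agrees almost everywhere with $D_fB$. By Theorem 13, $\|D_fB\|^3$ is not integrable over the unit ball. □

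**Corollary 15.** *Under the assumptions of Theorem 13, as $\delta\to0$,*

$$\Big(\int_{\|f\|\le1}\omega(f,\delta)^p\,df\Big)^{1/p}\asymp\begin{cases}\delta,&0<p<3,\\[2pt] \delta\,(\log\frac1\delta)^{1/3},&p=3,\\[2pt] \delta^{\frac12+\frac3{2p}},&3<p<\infty,\end{cases}$$

*with constants depending on $p$, $X$, $k$ and $G$.*

**Proof.** Since $B(f+g)=Bf+g$ for $g\in G$, we have $\omega(f,\delta)\ge\delta$. Hence the mean of $(\omega/\delta)^p$ equals

$$1+p\int_1^\infty t^{p-1}\operatorname{Prob}\{\omega(f,\delta)>t\delta\}\,dt .$$

The probability is at most $Ct^{-3}$ by Theorem 11, and it vanishes for $t>C\delta^{-1/2}$ by (5). By Theorem 13 it is at least $ct^{-3}$ for $1\le t\le c\delta^{-1/2}$. Integrating $t^{p-4}$ gives the three cases. □

**Remark 16.** For no $k\ge2$ can the assumption $N\ge n+1$ be weakened to $N\ge n$. Let $G$ be the constants in $C(X,R^k)$, so that $n=k$, and let $N\le n$. In Step 1 of Proposition 10 the $2\ell$ products $\mu g$ are now linearly independent. That proof therefore works with $2\ell$ in place of $\ell+1$. Each term of (12) gains a factor $\varepsilon^{\ell-1}\le\varepsilon^{n-N+1}$, and we obtain

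$$\operatorname{Prob}\{\lambda(f)>t\}\le Ct^{-(n-N+4)} .$$

For a general Haar subspace with $N\le n$, Theorem 11 still applies, but we have not determined the exact order of the tail.
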